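# Data-Driven Regulation of Target Outputs under Noise without Stabilizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The target output of a discrete-time linear system can sometimes be regulated even though the system is not stabilizable, because the input can cancel the effect of growing uncontrollable modes. This paper shows that such regulation needs neither a model nor exact data, provided that the target is measured online and the inputs are unconstrained. First, a linear program built from one noisy record and a sliding data window attains any decay rate strictly slower than the best model-based rate, with a finite noise gain. This design requires a suitable subset of inputs, a sufficiently large horizon and weight, and a record whose noise is small relative to its excitation. These requirements are then removed. A single controller, which knows only the numbers of inputs and targets, keeps the target bounded under bounded noise for every system on which any controller can. Its asymptotic gain is linear, up to an offset proportional to a freely chosen tolerance. A second such controller has a finite worst-case peak. Finally, linear target feedback is shown to be non-robust whenever an observable system has an exponentially growing uncontrollable mode, and every universal controller is shown to excite the unstable zero dynamics for some bounded disturbance.

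## I. Introduction

In a large network or process, the control task often concerns only a few linear functionals of the state, called target outputs [3]. The other variables may be beyond the reach of the actuators, and some may diverge. A pursuer, for example, must keep a relative position small although it cannot stabilize the object it follows.

When the model is known, Bhattacharyya, Pearson and Wonham [4], [5] found the exact condition under which an output can be driven to zero with no demand on the remaining variables. We write it as $\rho_*<1$, where $\rho_*$ is the best achievable decay rate of the target. It is weaker than stabilizability. Fernando and Darouach [2] introduced target output controllers, which place the poles of a subsystem containing the target; see also [6].

Recently, Zhang, Xu, Darouach and Fernando [1] showed how to test for and construct these controllers from exact data. They left robustness to noisy data as an open problem.

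The main obstacle is the following. If an uncontrollable mode grows like $\lambda^t$ and affects the target, the input has to cancel it. Any fixed relative error in this cancellation leaves a residual that also grows like $\lambda^t$. The guarantees known to us avoid this situation. Robust data-driven predictive control [9] assumes controllability, universal adaptive controllers [12]–[14] assume at least stabilizability, and the model-free controller of [15] assumes full actuation. The regulators for unknown exosystems in [16]–[18] treat bounded exogenous signals. The predictor of [20] admits exploding modes but assumes bounded inputs and outputs. Yu et al. [10] remove controllability from data-driven predictive control, but for exact data.

This paper proves that the model-based condition $\rho_*<1$ remains necessary and sufficient when the model is completely unknown and the noise is merely bounded. Throughout, the target is measured online with noise, and the inputs are unconstrained. There are three contributions.

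- We give a direct design from one noisy record. For a suitable input subset, sufficiently large design parameters and a sufficiently high excitation-to-noise ratio, it attains any prescribed rate $\beta\in(\rho_*,1)$ with a finite gain from the online noise (Theorem 1 and Corollary 1).
- We construct two controllers that work for all systems with $\rho_*<1$, without knowing the order, the parameters or the noise bound. One has a linear asymptotic gain up to a chosen tolerance (Theorem 2). The other has a finite worst-case peak (Theorem 3). The systems need not be square or minimum phase.
- We prove two limitations. For observable systems with an exponentially growing uncontrollable mode, no linear target feedback is robust, even with time variation and infinite memory (Theorem 4). Under any universal controller, some bounded disturbance makes the state grow at least at the rate of each unstable invariant zero (Theorem 5).

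Several ingredients come from earlier work. Prediction with Hankel matrices is due to [7], and its regularized and multi-step forms to [8], [9]. The closest architecture is that of Barak and Grussler [11], who add a continuously updated Hankel matrix of prediction errors to compensate for autonomous disturbances. Expressing the present as a combination of past data with controlled coefficients is used in [15] and, through the Cayley–Hamilton theorem, in [19]. Switching among candidate controllers goes back to [12], [13], and convolution bounds of the form (8) were developed for adaptive control in [21]. The new step is Lemma 4, which bounds the cost of a data-based plan independently of the sizes of the state and the input.

Section II recalls the model-based theory. Section III treats the design from a noisy record, and Section IV removes all prior knowledge. Section V proves the limitations. An example and conclusions follow in Sections VI and VII.

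**Notations.** The symbol $|\cdot|$ stands for the maximum norm and its induced matrix norm. For a vector or a polynomial matrix, $\|\cdot\|_1$ is the sum of the absolute values of all entries or coefficients. The *size* of a polynomial matrix is the larger of its degree and this norm. The forward shift is $\sigma$. For a signal $\xi$, the vector $\xi_{[a,b)}$ stacks $\xi(a),\dots,\xi(b-1)$. For a finite signal, $H_L(\xi)$ is the Hankel matrix whose columns are its successive windows of length $L$.

## II. Preliminaries

Let $\Sigma=(A,B,F)$ denote the system
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad z(t)=Fx(t),\qquad y(t)=z(t)+v(t),\tag{1}$$
with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$, target $z\in\mathbb R^r$ and measurement $y$. Put $\delta(t)=\max\{|w(t)|,|v(t)|\}$ and $\bar\delta=\sup_t\delta(t)$.

**Definition 1 (Target Output Regulator).** A controller is a deterministic causal map from $y$ to $u$. It is a *target output regulator* for $\Sigma$ if $z$ is bounded for every $x(0)$ and all bounded $w,v$.

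A pair $\omega=(u,y)$ is a *trajectory with noise level $d$* if it is generated by (1) from some state with $\delta(t)\le d$. It is *exact* if $d=0$. Let
$$\chi(s)=\det(sI-A),\qquad \Theta(s)=F\,\mathrm{adj}(sI-A)B,\qquad G=\Theta/\chi .$$
We use three elementary facts. In them, $C$ depends only on the interval length and on upper bounds for $n,|A|,|F|$.

- **(T1)** A linear combination, with coefficient vector $a$, of shifted trajectories with noise level $d$ is a trajectory with noise level $\|a\|_1d$.
- **(T2)** On a finite interval, removing noise of level $d$ while keeping the initial state and the input changes the state and the output by at most $Cd$.
- **(T3)** A trajectory with noise level $d$ on $[t,t+n]$ satisfies $|\chi(\sigma)y(t)-\Theta(\sigma)u(t)|\le Cd$. Indeed, this difference equals $\chi(\sigma)v(t)+F\,\mathrm{adj}(\sigma I-A)w(t)$.

Since $\chi$ is monic and $\deg\Theta<n$, (T3) bounds each output in terms of the preceding $n$ inputs and outputs.

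Let $\mathcal R$ be the reachable subspace. Let $\mathcal V$ be the largest subspace of $\ker F$ with $A\mathcal V\subset\mathcal V+\operatorname{im}B$. Define the seminorm
$$\phi(x)=\min_u\big\{|z_{[0,n)}| : x(0)=x,\ w=0\big\}.$$
It is standard that $\mathcal V$ is both the kernel of $\phi$ and the set of states from which $z$ can be held at zero forever [22]. The subspace $\mathcal V+\mathcal R$ is $A$-invariant. Let $\rho_*$ be the spectral radius of the map induced by $A$ on $\mathbb R^n/(\mathcal V+\mathcal R)$, with $\rho_*=0$ if this quotient is trivial.

**Lemma 1.** Let $\eta\ne0$ be a complex row vector with $\eta A=\lambda\eta$, $\eta B=0$ and $|\lambda|\ge1$. There is a bounded real $w$ such that, for $x(0)=0$ and every input, $\eta x(t)$ is unbounded and $\limsup_t|\eta x(t)|^{1/t}\ge|\lambda|$.

*Proof:* Normalize $\eta\eta^*=1$. The complex disturbance $w(t)=(\lambda/|\lambda|)^t\eta^*$ gives $|\eta x(t)|=\sum_{j<t}|\lambda|^j$. Either its real part or its imaginary part gives at least half this value for infinitely many $t$. $\square$

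The next lemma is a form of the classical output stabilization theorem [4], [5].

**Lemma 2 (Model-Based Existence).**

1. For every $\rho>\rho_*$, some $K$ gives $|F(A+BK)^t|=O(\rho^t)$.
2. If $0<\beta<\rho_*$ and $w=0$, there is an initial state from which no input gives $z(t)=O(\beta^t)$.
3. If $\rho_*\ge1$, there is a bounded $w$ for which, from $x(0)=0$, every input sequence leaves $z$ unbounded.

*Proof:* Choose a feedback that makes $\mathcal V$ invariant. The uncontrollable eigenvalues of the resulting pair on $\mathbb R^n/\mathcal V$ have modulus at most $\rho_*$. Place its other eigenvalues at zero. Since $F\mathcal V=0$, this proves 1.

For 2 and 3, take a left eigenvector $\eta$ that vanishes on $\mathcal V+\mathcal R$ and whose eigenvalue has modulus $\rho_*$. As $\eta$ vanishes on $\ker\phi$, (T2) gives
$$|\eta x(t)|\le C\phi(x(t))\le C'\big(|z_{[t,t+n)}|+\bar\delta\big).$$
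For $w=0$ the left side equals $\rho_*^t|\eta x(0)|$, which proves 2. Lemma 1 proves 3. $\square$

**Remark 1.** The pole-placing controllers of [1], [2], with any augmentation, require the system to be controllable modulo an $A$-invariant subspace of $\ker F$. Such a subspace lies in $\mathcal V$, so their existence implies $\rho_*=0$. Section VI shows that the converse fails.

## III. Data-Driven Design from a Noisy Record

### A. Selection of Inputs

Call $\mathcal I\subset\{1,\dots,m\}$ *admissible* if the columns $G_{\mathcal I}$ form a basis of the column space of $G$ over the rational functions. Such a set always exists, and it consists of all inputs if $G$ has full column rank. Write $\Sigma_{\mathcal I}=(A,B_{\mathcal I},F)$.

**Definition 2.** For an integer $k\ge1$ and $0<\rho<1$, the class $\mathcal P(k,\rho)$ consists of the systems with $r$ targets, at most $m$ inputs and $n,|A|,|B|,|F|\le k$ that have the following properties.

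- **(P1)** There are a monic polynomial $p$ and a polynomial matrix $Q$, both of size at most $k$, such that $p(\sigma)u=Q(\sigma)z$ on every exact trajectory.
- **(P2)** From every state $x$, some exact trajectory satisfies $|z(t)|\le k\rho^t\phi(x)$ for all $t\ge0$.

**Lemma 3.** Let $\mathcal I$ be admissible.

1. For every sequence $u_{\mathcal I^c}$ on $t\ge0$, there is an exact trajectory of $\Sigma$ with these inputs and $z\equiv0$, whose initial state is reachable for $\Sigma_{\mathcal I}$.
2. If $\rho_*<\rho<1$, then $\Sigma_{\mathcal I}\in\mathcal P(k,\rho)$ for all sufficiently large $k$.

*Proof:* Write $G_{\mathcal I^c}=G_{\mathcal I}\Psi$ with $\Psi$ rational. Through their Laurent expansions at infinity, rational matrices act on sequences on $\mathbb Z$ that vanish in the remote past. Extend $u_{\mathcal I^c}$ by zero to negative times, set $u_{\mathcal I}=-\Psi(\sigma)u_{\mathcal I^c}$, and start the system at rest. Then $z\equiv0$, and only $u_{\mathcal I}$ acts before time zero. This proves 1.

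For (P1), choose a row selection $S$ such that $S\Theta_{\mathcal I}$ is square and nonsingular. By (T3), exact trajectories of $\Sigma_{\mathcal I}$ satisfy
$$\det(S\Theta_{\mathcal I})(\sigma)\,u_{\mathcal I}=\big(\chi\,\mathrm{adj}(S\Theta_{\mathcal I})S\big)(\sigma)\,z .$$
Divide by the leading coefficient of the determinant. If $\mathcal I$ is empty, take $p=1$.

For (P2), Lemma 2 gives a trajectory of $\Sigma$ from $x$ with $z=O(\rho^t)$. Subtract the trajectory of part 1 with the same $u_{\mathcal I^c}$, and let $x'$ be its initial state. This gives a trajectory of $\Sigma_{\mathcal I}$ from $x-x'$ with the same output. Add a trajectory of $\Sigma_{\mathcal I}$ that steers the reachable state $x'$ to zero in finite time. Thus $\Sigma_{\mathcal I}$ achieves $z=O(\rho^t)$ from every state.

Now let $\phi$ refer to $\Sigma_{\mathcal I}$, and extend a basis of $\ker\phi$ to a basis of $\mathbb R^n$. Use inputs giving $z\equiv0$ for the vectors in $\ker\phi$, and inputs giving $z=O(\rho^t)$ for the added vectors. The coordinates of $x$ along the added vectors are bounded by a multiple of $\phi(x)$. Superposition proves (P2). $\square$

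### B. Data Matrices and the Control Law

In the rest of this section, the system belongs to $\mathcal P(k,\rho)$. Fix a rate $\beta\in(\rho,1)$ and a horizon $N$ satisfying
$$N\ge12k,\qquad N(\rho/\beta)^N\le1,\tag{2}$$
and put $W=N\beta^{-N}$. Let $\omega_d=(u_d,y_d)$ be a finite record with noise level $\delta_d$ and arbitrary initial state.

**Assumption 1 (Excitation Level).** For a known $M>0$, every vector $\nu$ of compatible dimension can be written as $H_{4N}(u_d)a$ with $\|a\|_1\le\|\nu\|_1/M$.

This holds for some $M$ exactly when $u_d$ is persistently exciting of order $4N$. No excitation of the state is assumed. One valid choice is the *pulse input of height $M$*. It consists of $4N$ zeros and then, for each channel in turn, one sample of height $M$ followed by $4N$ zeros.

At the times $t=0,N,2N,\dots$, define
$$H_d=H_{3N}(\omega_d),\qquad H_t=H_{3N}\big(\omega_{[t-4N,t)}\big).$$
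Read $\hat\omega=(\hat u,\hat y)=H_dg+H_th$ as a signal on $[t-N,t+2N)$. For a weight $\Gamma\ge1$, solve the linear program
$$J_t=\min_{g,\ \|h\|_1\le\Gamma}\ \big|\hat y_{[t,t+N)}\big|+W\big|\hat y_{[t+N,t+2N)}\big|+\Gamma\big|(\hat\omega-\omega)_{[t-N,t)}\big|+\frac M\Gamma\|g\|_1 .\tag{3}$$
It always has a solution. The controller takes the minimizer of least Euclidean norm and applies $\hat u$ on $[t,t+N)$.

### C. Closed-Loop Analysis

In this subsection, $C$ denotes constants depending only on $m,r,k,\beta,N$, and never on $\Gamma$. The phrase "$\Gamma$ is large" means that $\Gamma$ exceeds such a constant. Put
$$\Phi_t=\phi(x(t))+\big|y_{[t-4N,t)}\big|,\qquad d_t=\max_{t-4N\le j<t+N}\delta(j).$$

**Lemma 4 (Existence of a Cheap Plan).** Under Assumption 1, if $\Gamma$ is large and $\delta_d\le M/\Gamma^2$, then
$$J_t\le2k\,\phi(x(t))+C\Phi_t/\Gamma+C\Gamma d_t .$$

*Proof:* Let $t_0=t-4N$. Define an exact trajectory $\omega^*=(u^*,z^*)$ on $[t_0,\infty)$ as follows. It starts at $x(t_0)$, uses the actual input before time $t$, and uses the input given by (P2) afterwards. By (T2) and $\phi(x)\le C|x|$,
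$$\big|(\omega^*-\omega)_{[t_0,t)}\big|\le Cd_t,\qquad |z^*(t+j)|\le k\rho^j\big(\phi(x(t))+Cd_t\big)\quad(j\ge0).\tag{4}$$
In particular, $\sup_j|z^*(j)|\le C(\Phi_t+d_t)$.

Divide $s^{3N}$ by the monic polynomial $\chi p$:
$$s^{3N}=h(s)+\chi(s)f(s)p(s),\qquad\deg h<2k\le N .$$
The coefficients of $f$ and $h$ are bounded by $C$. Hence the coefficient vector $h\in\mathbb R^{N+1}$ is feasible in (3). With $\omega^\circ=f(\sigma)p(\sigma)\omega^*$, we have
$$\sigma^{3N}\omega^*=h(\sigma)\omega^*+\chi(\sigma)\omega^\circ .\tag{5}$$
Evaluate (5) on $[t_0,t_0+3N)$. The left side is $\omega^*_{[t-N,t+2N)}$. The first term on the right uses only samples in $[t_0,t)$, so it is within $Cd_t$ of $H_th$.

For the second term, note that $\omega^\circ$ is an exact trajectory. By (P1), its input is $f(\sigma)Q(\sigma)z^*$. The restriction $\nu$ of this input to $[t_0,t)$ therefore satisfies $\|\nu\|_1\le C(\Phi_t+d_t)$, however large $u^*$ is.

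Choose $a$ for $\nu$ as in Assumption 1, and read $\omega^a=H_{4N}(\omega_d)a$ as a signal on $[t_0,t)$. By (T1), $\omega^a-\omega^\circ$ is a trajectory with zero input and noise level
$$\delta_d\|a\|_1\le C(\Phi_t+d_t)/\Gamma^2 .$$
By (T3), $\chi(\sigma)(\omega^a-\omega^\circ)$ obeys a bound of the same form on $[t_0,t_0+3N)$. On that interval $\chi(\sigma)\omega^a=H_dg$, where $g$ is the convolution of $a$ with the coefficients of $\chi$, padded with zeros. Thus
$$\|g\|_1\le\frac{C(\Phi_t+d_t)}M,\qquad\big|H_dg+H_th-\omega^*_{[t-N,t+2N)}\big|\le C\Big(d_t+\frac{\Phi_t}{\Gamma^2}\Big).$$
Insert $(g,h)$ into (3), and use (4) and $W\rho^N\le1$. $\square$

**Lemma 5 (Reliability of the Plan).** If $\Gamma$ is large and $\delta_d\le M/\Gamma^2$, then
$$\big|y_{[t,t+N)}\big|\le2J_t+C\Gamma d_t,\qquad\phi(x(t+N))\le2J_t/W+C\Gamma d_t .\tag{6}$$

*Proof:* By (T1), the optimal $\hat\omega$ is a trajectory with noise level
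$$\delta_d\|g\|_1+d_t\|h\|_1\le J_t/\Gamma+\Gamma d_t .$$
Let $\omega'=(u',y')$, with state $x'$, coincide with the actual trajectory before time $t$. Continue it on $[t,t+2N)$ with input $\hat u$ and no noise.

The difference $\hat\omega-\omega'$ has noise level at most $J_t/\Gamma+2\Gamma d_t$. It is bounded by $J_t/\Gamma$ on $[t-N,t)$, and its input vanishes on $[t,t+2N)$. Since $N\ge n$, repeated use of (T3) gives
$$\big|(\hat y-y')_{[t,t+2N)}\big|\le C(J_t/\Gamma+\Gamma d_t).\tag{7}$$
By (T2), $y$ and $y'$ differ by at most $Cd_t$ on $[t,t+N)$, and $|x(t+N)-x'(t+N)|\le Cd_t$. Moreover, $\phi(x'(t+N))\le|y'_{[t+N,t+2N)}|$. Finally, (3) bounds the two future blocks of $\hat y$ by $J_t$ and $J_t/W$. Taking $\Gamma\ge CW$ in (7) gives (6). $\square$

**Theorem 1 (Design from a Noisy Record).** Let $0<\rho<\beta<1$, let $N$ satisfy (2), and let $\Gamma$ be large. There is a constant $c$, depending only on $m,r,k,\beta,N,\Gamma$, with the following property. Take any system in $\mathcal P(k,\rho)$ and any record of it that satisfies Assumption 1 and $\delta_d\le M/\Gamma^2$. Switch on controller (3) at time zero, after arbitrary inputs on $[-4N,0)$. Then, for all states, all online noise sequences and all $t\ge0$,
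$$|z(t)|\le c\,\beta^t\Big(\phi(x(0))+\big|y_{[-4N,0)}\big|\Big)+c\sum_{j=-4N}^{t-1}\beta^{t-j}\delta(j).\tag{8}$$

*Proof:* For multiples $t\ge-4N$ of $N$, put $E_t=\max\{J_t,\frac12|y_{[t,t+N)}|\}$, with $J_t=0$ for $t<0$. Take $\Gamma$ so large that $C/\Gamma\le\beta^{4N}/4$ in Lemma 4. Lemmas 4 and 5 then give, for $t\ge0$,
$$E_t\le3k\,\phi(x(t))+\tfrac12\beta^{4N}\max_{1\le i\le4}E_{t-iN}+C\Gamma d_t .$$
In particular, $E_0\le C\Phi_0+C\Gamma d_0$. For $t\ge N$, use the second bound in (6) at time $t-N$, together with $6k/W\le\beta^N/2$. This yields
$$E_t\le\max_{1\le i\le4}\beta^{iN}E_{t-iN}+C\Gamma(d_t+d_{t-N}).$$
So the running maximum of $\beta^{-t}E_t$ increases by at most $C\Gamma\beta^{-t}(d_t+d_{t-N})$ at time $t$. Consequently,
$$E_t\le C\beta^t\Phi_0+C\Gamma\sum_{\tau=0,N,\dots,t}\beta^{t-\tau}d_\tau .$$
On $[t,t+N)$ we have $|z|\le2E_t+d_t$. Bound each $d_\tau$ by the sum of its $5N$ noise values. This gives (8), except that the sum extends to the end of the current block. By causality, the target at a given time is unchanged if the noise from that time on is set to zero. The extra terms can therefore be dropped. $\square$

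Combining Theorem 1 with Lemma 3 gives the following.

**Corollary 1.** Let $\rho_*<\beta<1$ and let $\mathcal I$ be admissible. Hold the other inputs at zero, both in the record and online. For all sufficiently large $N$, and then all sufficiently large $\Gamma$, bound (8) holds for $\Sigma_{\mathcal I}$ whenever the record satisfies Assumption 1 and $\delta_d\le M/\Gamma^2$.

**Remark 2.** By Lemma 2, no controller achieves a rate below $\rho_*$. The noise in the record leaves no steady-state error: if the online noise tends to zero, so does $z$. Also, the result may be applied to the observable quotient of $\Sigma$, with the projected disturbance. The order of that quotient is the lower bound on the augmented controller order found in [1].

## IV. Existence and Design without Prior Knowledge

Corollary 1 needs an admissible set, suitable parameters and enough excitation. We now remove these requirements. Put
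$$\mathcal P_k=\mathcal P\Big(k,\frac k{k+1}\Big),\qquad\beta_k=\frac{k+1}{k+2},$$
and fix parameters $N_k,\Gamma_k$ from Theorem 1 for this class and rate. The classes increase with $k$. By Lemma 3, if $\rho_*<1$ and $\mathcal I$ is admissible, then $\Sigma_{\mathcal I}\in\mathcal P_k$ for all large $k$.

### A. Linear Asymptotic Gain

If the input vanishes on $[-4N,0)$, then (T3), applied to the free noiseless continuation, gives $\phi(x(0))\le C(|y_{[-4N,0)}|+\bar\delta)$. In that case (8) yields
$$|y(t)|\le c_k\beta_k^t\big|y_{[-4N_k,0)}\big|+c_k\bar\delta,\tag{9}$$
with $c_k$ depending only on $m,r,k$. We take $c_k\ge\Gamma_k^2$.

Number all pairs $(\mathcal I,k)$ by $0,1,2,\dots$, and fix $\varepsilon>0$. Stage $i=1,2,\dots$ proceeds as follows.

1. Let $2^a$ be the largest power of two dividing $i$. Select pair number $a$, and set $M=2^i\varepsilon$.
2. Hold the inputs outside $\mathcal I$ at zero. Apply the pulse input of height $M$ and horizon $N_k$ on $\mathcal I$, and record $(u_{\mathcal I},y)$. Let $t_i$ be the first time after this experiment.
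3. Run controller (3) with this record and the parameters $N_k,\Gamma_k,\beta_k$ as long as
$$|y(t)|\le c_k\beta_k^{t-t_i}\big|y_{[t_i-4N_k,t_i)}\big|+M .\tag{10}$$
4. At the first violation of (10), start stage $i+1$.

**Theorem 2 (Universal Target Output Regulator).** This controller depends only on $m,r,\varepsilon$. For every system (1) with $\rho_*<1$, of any order, there is a constant $\gamma_\Sigma$, independent of $\varepsilon$, such that
$$\limsup_{t\to\infty}|z(t)|\le\gamma_\Sigma(\varepsilon+\bar\delta)$$
for every $x(0)$ and all bounded $w,v$.

*Proof:* Fix a pair with $\mathcal I$ admissible and $\Sigma_{\mathcal I}\in\mathcal P_k$, and let $a$ be its number. Suppose that a stage uses this pair and has $M\ge c_k\bar\delta$. Then its record satisfies the hypotheses of Theorem 1, and (9) implies (10). Such a stage never ends, whatever state it starts from.

Let $i_1$ be the least positive integer with $2^{i_1}\varepsilon\ge c_k\bar\delta$. Then $2^{i_1}\varepsilon\le2\max\{\varepsilon,c_k\bar\delta\}$. Pair $a$ is used once in every $2^{a+1}$ consecutive stages. Hence some stage $i<i_1+2^{a+1}$ never ends. Whichever pair it uses, its test (10) holds forever, so
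$$\limsup_t|y(t)|\le2^i\varepsilon\le2^{2^{a+1}}\max\{\varepsilon,c_k\bar\delta\}.$$
Finally, $|z|\le|y|+\bar\delta$. $\square$

Theorem 2 and part 3 of Lemma 2 settle the existence question.

**Corollary 2 (Data-Driven Existence Condition).** Consider any family of systems (1) with $m$ inputs and $r$ targets, for instance all systems consistent with some noisy data. The family has a common target output regulator if and only if every member satisfies $\rho_*<1$.

### B. Finite Worst-Case Peak

The preceding controller interrupts the cancellation during each experiment. A late change of stage can therefore cause a large excursion. We can prevent this by continuing a recursion fitted to the past inputs while the experiment runs.

For a monic polynomial $\pi$, let $\tilde\pi=\sigma^{-\deg\pi}\pi(\sigma)$ be the associated causal filter. Extend all signals by zero to negative times, except that $w(-1)=x(0)$. This gives a trajectory on $\mathbb Z$ with noise level $\Delta=\max\{|x(0)|,\bar\delta\}$.

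Let $\Sigma_{\mathcal I,\pi}$ be the system with input $u_{\mathcal I}$ in which the other inputs obey $\tilde\pi u_{\mathcal I^c}=0$. Its state consists of $x$ and the last $\deg\pi$ values of $u_{\mathcal I^c}$.

**Lemma 6.** Let $\pi$ be monic of size at most $D$.

1. If $|y(j)|\le R$ and $|\tilde\pi u(j)|\le R$ for all $j<t$, then $|y(t)|\le C_\Sigma D(R+\Delta)$. Here $C_\Sigma\ge1$ depends only on upper bounds for $n,|A|,|B|,|F|$.
2. If $\mathcal I$ is admissible, $\Sigma_{\mathcal I}\in\mathcal P_k$ and $|B|\le k$, then $\Sigma_{\mathcal I,\pi}\in\mathcal P_{k'}$, where $k'$ depends only on $m,k,D$.

*Proof:* The trajectory $\tilde\pi\omega$ has noise level $D\Delta$. Apply (T3) to it at time $t-n$ and solve for $y(t)$, whose coefficient is one. This proves 1.

In 2, the order and the matrices of $\Sigma_{\mathcal I,\pi}$ are bounded in terms of $m,k,D$. The operator $\pi(\sigma)$ maps its exact trajectories to those of $\Sigma_{\mathcal I}$, so (P1) holds with $\pi p$ and $\pi Q$.

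For (P2), fix a state of $\Sigma_{\mathcal I,\pi}$ with first component $x$. It determines $u_{\mathcal I^c}$. Subtract the corresponding trajectory from part 1 of Lemma 3, with initial state $x'$. This shows that the attainable outputs are exactly those of $\Sigma_{\mathcal I}$ from $x-x'$. The seminorm $\phi$ of the larger system uses at least as many samples, so its value is at least that for $\Sigma_{\mathcal I}$ at $x-x'$. Hence (P2) is inherited. $\square$

**Theorem 3 (Universal Regulator with Finite Peak).** There is a controller, depending only on $m$ and $r$, such that for every system (1) with $\rho_*<1$ and every $\Delta_0<\infty$,
$$\sup\big\{|z(t)| : t\ge0,\ |x(0)|\le\Delta_0,\ \bar\delta\le\Delta_0\big\}<\infty .$$

*Proof:* We define the stages, bound the signals in a well-chosen stage, and then specify when to switch.

*Stages.* Stage $i$ uses a set $\mathcal I$ that runs cyclically through all subsets of inputs. It starts at a time $\tau_i$ with a monic polynomial $\pi_i$ of size at most $D_i$. Initially $\tau_1=0$, $\pi_1=1$ and $D_1=1$. Put
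$$R_i=\max\Big\{i,\ \max_{j\le\tau_i}|y(j)|,\ \max_{j<\tau_i}|\tilde\pi_iu(j)|\Big\}.$$
Let $k'$ be given by Lemma 6 for $(k,D)=(i,D_i)$, and use the parameters of $\mathcal P_{k'}$.

The *nominal run* of the stage keeps $\tilde\pi_iu_{\mathcal I^c}=0$ throughout. It first chooses $u_{\mathcal I}$ so that $\tilde\pi_iu_{\mathcal I}$ is the pulse input of height $M=iD_i\Gamma_{k'}^2$. It then runs (3), using the filtered experiment $\tilde\pi_i(u_{\mathcal I},y)$ as the record and the unfiltered signals $(u_{\mathcal I},y)$ online.

Call the stage *matched* if $\mathcal I$ is admissible, $\Sigma_{\mathcal I}\in\mathcal P_i$, $|B|\le i$ and $\Delta\le i$.

*Bounds for a matched stage.* We claim that there is $D_{i+1}\ge D_i$, depending only on $m,r,i,D_i$, such that the uninterrupted nominal run of a matched stage satisfies
$$|y(j)|\le D_{i+1}R_i,\qquad|\tilde\pi u(j)|\le D_{i+1}R_i\tag{11}$$
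for all $j\in\mathbb Z$ and some monic $\pi$ of size at most $D_{i+1}$. In proving this, $C$ depends only on $m,r,i,D_i$.

The experiment has length at most $C$, and up to its end $|\tilde\pi_iu|\le CR_i$. Repeated use of part 1 of Lemma 6 gives $|y|\le CR_i$ up to that time. Apply the same argument to a hypothetical noiseless continuation with $\tilde\pi_iu=0$ for $k'$ more steps. It shows that the state of $\Sigma_{\mathcal I,\pi_i}$ at the end of the experiment has $\phi\le CR_i$.

The filtered record is a trajectory of $\Sigma_{\mathcal I}$ with noise level $D_i\Delta\le M/\Gamma_{k'}^2$. It is therefore also a trajectory of $\Sigma_{\mathcal I,\pi_i}$, with the added states equal to zero. Theorem 1, applied to that system, gives $|y|\le CR_i$ at all times.

It remains to bound the filtered input. We have $|\tilde\pi_iu_{\mathcal I^c}|\le R_i$ on $\mathbb Z$. Absorbing these inputs into the disturbance, $\tilde\pi_i(u_{\mathcal I},y)$ is a trajectory of $\Sigma_{\mathcal I}$ on $\mathbb Z$ with noise level $CR_i$. Let $p,Q$ be as in (P1) for $\Sigma_{\mathcal I}$. By (T2),
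$$\big|p(\sigma)\tilde\pi_iu_{\mathcal I}-Q(\sigma)\tilde\pi_iy\big|\le CR_i .$$
Thus $|p(\sigma)\tilde\pi_iu|\le CR_i$ in all channels. The claim follows with $\pi=p\pi_i$. This defines the sequence $D_i$ without reference to the system.

*Switching.* At each time $t\ge\tau_i$, read $y(t)$ and compute the nominal $u(t)$. Test whether some monic $\pi$ of size at most $D_{i+1}$ satisfies (11) for all $j\le t$. This requires finitely many linear feasibility tests.

If the test succeeds, apply $u(t)$ and store such a $\pi$. Otherwise discard $u(t)$ and start stage $i+1$ at $\tau_{i+1}=t$, with $\pi_{i+1}$ the last stored polynomial. At $t=\tau_i$ the test succeeds with $\pi=\pi_i$, because the pulse input starts with zero. So every stage lasts at least one step.

By the claim, a matched stage never ends. The number of stages is therefore bounded in terms of $\Sigma$ and $\Delta_0$. In every stage, matched or not, $|y|\le D_{i+1}R_i$ until the test fails. At a failure, part 1 of Lemma 6 gives
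$$R_{i+1}\le\max\big\{i+1,\ C_\Sigma D_{i+1}(D_{i+1}R_i+\Delta_0)\big\}.$$
Since $R_1=\max\{1,|y(0)|\}$, induction bounds $y$, and hence $z$, in terms of $\Sigma$ and $\Delta_0$. $\square$

## V. Limits of Data-Driven Target Regulation

The regulators above are nonlinear, and they may let the state and the input grow. We show that both features are unavoidable.

**Theorem 4 (Failure of Linear Controllers).** Suppose that $\rho_*<1$, that $(A,F)$ is observable, and that $(A,B)$ has an uncontrollable eigenvalue $\lambda$ with $|\lambda|>1$. There is a matrix $A_1$ with the following properties.

1. Every system $\Sigma^\alpha=(A+\alpha A_1,B,F)$, $\alpha\ge0$, satisfies $\rho_*<1$.
2. Each linear controller $u(t)=\sum_{j=0}^tK(t,j)y(j)$ is a target output regulator for only finitely many of these systems.

*Proof:* Let $\eta A=\lambda\eta$ and $\eta B=0$. If $\lambda$ is real, take $\eta$ real and put $P=\eta$. Otherwise let $P$ have the rows $\operatorname{Re}\eta$ and $\operatorname{Im}\eta$. Then $PB=0$ and $PA=\Lambda P$, where $\Lambda$ has eigenvalue $\lambda$ and no nontrivial real invariant subspace.

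The subspace $P\mathcal V$ is $\Lambda$-invariant. It is nonzero, since otherwise $\eta$ would vanish on $\mathcal V+\mathcal R$ and $\rho_*\ge|\lambda|$. Hence some matrix $E$ with columns in $\mathcal V$ satisfies $PE=I$. Set $A_1=E\Lambda P$.

The matrix $A_1$ vanishes on $\mathcal R$ and maps into $\mathcal V$. So all $\Sigma^\alpha$ share $G$, $\mathcal R$ and the map induced on $\mathbb R^n/(\mathcal V+\mathcal R)$, and $\mathcal V$ remains controlled invariant. This proves 1.

Next, $P(A+\alpha A_1)=(1+\alpha)\Lambda P$, so $\mu=(1+\alpha)\lambda$ is an eigenvalue of $A+\alpha A_1$. Observability persists for all but finitely many $\alpha$, since the minors of the observability matrix are polynomials in $\alpha$. For these $\alpha$, an eigenvector $\xi$ for $\mu$ has $F\xi\ne0$.

For $w=0$, the closed loop has the form
$$y(t)=\sum_{j=0}^tT_j(t)e(t-j),\qquad e(t)=F(A+\alpha A_1)^tx(0)+v(t).$$
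Here $T_0(t)=I$, and the matrices $T_j(t)$ depend only on $G$ and the controller. Suppose that the controller regulates at least one $\Sigma^\alpha$. Then this operator maps bounded sequences to bounded sequences. The uniform boundedness principle gives $\sup_t\sum_j|T_j(t)|<\infty$.

Choose a subsequence of times along which every $T_j(t)$ converges to a limit $T_j$. The function $T(s)=\sum_jT_js^j$ is analytic for $|s|<1$, and $T(0)=I$.

Let $\Sigma^\alpha$ be observable and regulated. Take $v=0$, and use the real and imaginary parts of $\xi$ as initial states. Then $\mu^t\sum_jT_j(t)\mu^{-j}F\xi$ is bounded. Divide by $\mu^t$ and pass to the subsequence. Dominated convergence gives $T(1/\mu)F\xi=0$, so $\det T(1/\mu)=0$. But $\det T$ has only finitely many zeros in $|s|\le1/|\lambda|$. This proves 2. $\square$

**Remark 3.** A finite record of $\Sigma$ whose noise is strictly within its assumed bound is consistent with $\Sigma^\alpha$ for all small $\alpha$. Hence no linear target feedback can be certified from it. Theorem 4 also shows that no countable list of linear controllers contains a regulator for every $\Sigma^\alpha$. The classical switching argument, which relies on such a list, therefore does not yield Theorem 2.

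The *invariant zeros* of $\Sigma$ are the points where
$$\Pi(s)=\begin{pmatrix}sI-A&-B\\F&0\end{pmatrix}$$
falls below its normal rank. We need the following structure theorem.

**Lemma 7 ([23]; see also [22]).** Let $\mathcal S$ be the smallest subspace that contains $\operatorname{im}B$ and is $(A+LF)$-invariant for some $L$. One can choose $L$ so that $\mathcal S$ and $\mathcal V+\mathcal S$ are $(A+LF)$-invariant, the induced map on $\mathbb R^n/(\mathcal V+\mathcal S)$ is nilpotent, and the eigenvalues on $(\mathcal V+\mathcal S)/\mathcal S$ are the invariant zeros.

**Theorem 5 (Price of Universality).** Let a controller be a target output regulator for all systems of order $n$ with $\rho_*<1$, and let $\Sigma$ be one of them.

1. If $\Sigma$ has an invariant zero $\zeta$ with $|\zeta|\ge1$, then some bounded $w$ makes $x$ unbounded, with $\limsup_t|x(t)|^{1/t}\ge|\zeta|$. If $(A,F)$ is observable, the same holds for $u$.
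2. Suppose that $G$ has full column rank, and let $\zeta_{\max}$ be the largest modulus of an invariant zero, or zero if there is none. For all bounded noise, $\limsup_t(|x(t)|+|u(t)|)^{1/t}\le\max\{1,\zeta_{\max}\}$. If $\zeta_{\max}<1$, then $x$ and $u$ are bounded.

*Proof:* Take $L$ from Lemma 7, and let $\Sigma'=(A+LF,B,F)$. Output injection does not change $\mathcal V$. The reachable subspace of $\Sigma'$ is $\mathcal S$, by the invariance and minimality of $\mathcal S$. Hence $\Sigma'$ has $\rho_*=0$, and $\zeta$ is one of its uncontrollable eigenvalues.

Run the controller on $\Sigma'$ with $x(0)=0$, $v=0$ and the disturbance $w'$ from Lemma 1. The state grows as claimed, while $z$ is bounded by hypothesis. The same signals form a closed-loop trajectory of $\Sigma$ with the bounded disturbance $w=w'+Lz$. If $(A,F)$ is observable, then $x(t)$ is a fixed linear function of $z,u,w$ on $[t,t+n)$. So $u$ must grow as well. This proves 1.

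In 2, $\Pi$ has full column normal rank. Its Smith form gives a polynomial matrix $\Xi$ with $\Xi\Pi=\psi I$, where $\psi$ is monic and its roots are the invariant zeros. Therefore
$$\psi(\sigma)\binom xu=\Xi(\sigma)\binom wz .$$
The right side is bounded, and both statements follow. $\square$

**Remark 4.** When $G$ has full column rank, Theorem 5 is exact. A universal regulator keeps the state and the input bounded for all bounded noise if and only if $\zeta_{\max}<1$. Otherwise the worst-case growth rate of the state is $\zeta_{\max}$. If a system is known to be stabilizable and detectable, one can append $u(t-1)$ to its state and target. Theorems 2 and 3 then keep both the state and the input bounded, so universal stabilization under bounded noise is a special case.

## VI. Illustrative Example

Consider
$$x_1(t+1)=x_2(t)+u(t)+w_1(t),\qquad x_2(t+1)=\lambda x_2(t)+w_2(t),\qquad y=z=x_1,$$
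where $\lambda$ is unknown and $1<|\lambda|\le\Gamma$. The system is observable and not stabilizable, so no augmentation gives a controller of the type in [1], [2]. However, $\mathcal R$ and $\mathcal V$ are the two coordinate axes, so $\rho_*=0$.

*Case 1: The target is measured.* The role of the sliding window can be seen in a simplified control law. Put $e(t)=y(t+1)-u(t)$ and $\mu(t)=e(t)-\lambda e(t-1)$. Then $|\mu(t)|\le(2+|\lambda|)\bar\delta$.

At each $t\ge2$, choose $h\in[-\Gamma,\Gamma]$ to minimize $|e(t-1)-he(t-2)|$, and apply $u(t)=-he(t-1)$. The minimum is at most $|\mu(t-1)|$, and
$$z(t+1)=\lambda\big(e(t-1)-he(t-2)\big)+\mu(t)-h\mu(t-1).$$
Hence $|z(t+1)|\le(1+|\lambda|+\Gamma)(2+|\lambda|)\bar\delta$.

For $\lambda=2$ and $\Gamma=3$, the target stays within $24\bar\delta$ from time $3$ on, however large $x_2$ becomes. If $h$ is instead frozen at $2.01$, then even without noise $z(t+1)=-0.01\cdot2^{t-1}x_2(0)$.

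*Case 2: Only the state is measured.* Replace the target by $x_1+\kappa x_2$, where $\kappa$ is known only to lie in an interval. Each of these systems has $\rho_*=0$. A controller that sees only $x$ generates the same trajectory for all $\kappa$. When $x_2$ is unbounded, the target is bounded for at most one $\kappa$. Thus, when $F$ is learned from noisy data, even a perfect state observer cannot in general replace online measurement of the target.

## VII. Conclusion

For discrete-time linear systems with a measured target and unconstrained inputs, an unknown model and bounded noise do not shrink the class of systems whose target can be kept bounded. Given suitable inputs and parameters and one sufficiently exciting noisy record, a linear program attains every decay rate in $(\rho_*,1)$. Without prior knowledge, switching gives a linear asymptotic gain up to a chosen tolerance or, with a second controller, a finite worst-case peak. Universal regulators must be nonlinear, and they must excite unstable zero dynamics in the worst case.

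The constants in Section IV are very large, and exact arithmetic is assumed throughout. It remains open whether one controller can have the properties of both Theorems 2 and 3, and whether the tolerance $\varepsilon$ can be removed.
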